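# Mixing of Exponentiated Strongly Rayleigh Distributions from One Variance Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Mariet, Sra and Jegelka bounded the mixing time of the swap chain for an Exponentiated Strongly Rayleigh (ESR) measure in terms of its closeness to a Strongly Rayleigh (SR) measure. The difficult part of their theorem is a Poincaré inequality for SR measures, which they cite. We give a short proof of the whole theorem, starting from the definition of an SR measure. One variance identity shows that the $n$ expected variances left by conditioning on a single element sum to at least $n-2$ times the original variance. A swap leaves exactly $n-2$ elements untouched, so the Poincaré inequality follows by induction. The only consequence of stability that we use is pairwise negative correlation under conditioning, which we also prove.

## 1 Introduction

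Strongly Rayleigh measures, which include Determinantal Point Processes, are a standard model for diverse random subsets. To make the preference for diversity adjustable, Mariet, Sra and Jegelka [17] introduced ESR measures, obtained by raising an SR measure to a power and renormalizing.

Their main sampling guarantee concerns the chain that swaps one element at a time. For an ESR measure $\nu$ on the $k$-subsets of $[n]$, it bounds the mixing time from $S$ by

$$\tau_S(\epsilon)\le \inf_{\mu\in\mathrm{SR}}\ 2nk\,r(\mu,\nu)^2\log\frac1{\epsilon\,\nu(S)}, \tag{1.1}$$

where $r(\mu,\nu)$ is the largest ratio between the two measures [17, Theorem 3]. Their proof is a comparison with the spectral gap theorem of Anari, Oveis Gharan and Rezaei [4]. The case $\nu=\mu$ is essentially that theorem, so a complete proof of (1.1) must establish it. This is the step we simplify.

**Summary of contributions.** This paper provides:

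– A short induction, based on a single identity, for the Poincaré inequality of homogeneous SR measures.

– A self-contained proof of (1.1), with $k(n-k)$ in place of $2nk$ and for any homogeneous target $\nu$.

– An analysis of both the lazy chain of [4] and the non-lazy chain printed in [17], including the negative eigenvalues of the latter.

### 1.1 Related work

The Poincaré inequality below, including its constant, is due to [4], building on Feder and Mihail [13]. Existing proofs follow two routes.

The first couples the measures conditioned on $i\in S$ and on $i\notin S$. In [4], negative association [6] gives Hall's condition, and max-flow min-cut turns this into a fractional matching. The matching defines an auxiliary chain, to which the decomposition theorem of [15] is applied. Hermon and Salez [14] start from such couplings and also obtain entropy inequalities.

The second route studies the down-up walk [3]. Its simplest version known to us is the recent Bochner argument of Chen and Liu [10], which expands the square of the Laplacian over links of codimension two. That argument takes irreducibility and a spectral bound on those links as hypotheses. For SR measures, the first is supplied by the matroid structure of the support [7]. The second comes from closure of stability under differentiation and the signature of stable quadratic forms. The down-up walk must then be compared with the swap chain.

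Our proof needs no coupling, connectivity theorem, local eigenvalue bound or auxiliary chain. Its ingredients do have precedents:

– Averaging an induction over the conditioned coordinate is the method of Carlen, Carvalho and Loss [9], developed for other conservative systems by Caputo [8]. It is closely related to local-to-global theorems [1].

– Anari, Liu and Oveis Gharan [2] observed that homogeneous measures with negatively correlated conditionals are spectrally independent with constant 1. The inequality we draw from Lemma 2 is a dual form of their observation, and also a case of Selberg's extension of Bessel's inequality [5].

– Lemma 1 is well known [6, 7], and the passage from a Poincaré inequality to (1.1) is standard [11, 12].

Our contribution is the direct argument in which these ideas reduce to one identity and an exact cancellation against the Metropolis weights. We have not found this argument in the literature.

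## 2 Variance under Strongly Rayleigh measures

All measures are probability measures on $2^{[n]}$, and $x_i(S)=\mathbf 1\{i\in S\}$. A measure is *$k$-homogeneous* if it is supported on sets of size $k$. We write $S\sim T$ if $|S|=|T|$ and $|S\triangle T|=2$.

**Definition 1** (SR and ESR measures [6, 17]). A measure $\mu$ is SR if
$$g_\mu(z)=\sum_S\mu(S)\prod_{i\in S}z_i$$
has no zero with all $\operatorname{Im}z_i>0$. A measure is ESR if it is proportional to $\rho^p$ for an SR measure $\rho$ and some $p\ge0$.

A *pinning* of $\mu$ is obtained by conditioning on an event of positive probability that fixes some of the $x_i$, possibly none. Borrowing the term from [13], we call $\mu$ *balanced* if $\operatorname{Cov}(x_i,x_j)\le0$ for all $i\ne j$ under every pinning.

**Lemma 1.** *Every SR measure is balanced.*

Stability plays no further role. Homogeneity enters through the following identity.

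**Lemma 2** (Variance identity). *Under a homogeneous measure, every real function $f$ and every linear function $\ell=\sum_i a_ix_i$ satisfy*

$$\sum_{i=1}^n\operatorname{Var}(f-a_ix_i)=(n-2)\operatorname{Var}f+\frac12\operatorname{Var}(2f-\ell)-\frac12\sum_{i<j}(a_i+a_j)^2\operatorname{Cov}(x_i,x_j). \tag{2.1}$$

For a balanced measure, the right side is at least $(n-2)\operatorname{Var}f$. We use this to bound the variance by the swap energy

$$\mathcal D_\mu(f)=\sum_{S\sim T}\min\{\mu(S),\mu(T)\}\,\big(f(S)-f(T)\big)^2,$$

where each unordered pair is counted once.

**Proposition 1** (Poincaré inequality [4]). *If $\mu$ is homogeneous and balanced, then $\operatorname{Var}_\mu f\le\mathcal D_\mu(f)$ for every real function $f$.*

With $a_i$ the slope of $\mathbb E[f\mid x_i]$, the entire induction step reads

$$(n-2)\operatorname{Var}f\ \le\ \sum_i\operatorname{Var}(f-a_ix_i)\ =\ \sum_i\mathbb E\operatorname{Var}(f\mid x_i)\ \le\ (n-2)\,\mathcal D_\mu(f).$$

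Appendix A proves all three statements.

## 3 Sampling with the swap chain

To pass from an SR measure to the target, we compare their probabilities.

**Definition 2** ($r$-closeness). Let $r(\mu,\nu)$ be the least $r\ge1$ such that $\nu(S)\le r\mu(S)$ and $\mu(S)\le r\nu(S)$ for all $S$. If the supports differ, set $r(\mu,\nu)=\infty$.

**Remark 1.** These are the two inequalities used in the proof of (1.1) in [17]. The definition printed there mentions only sets on which both measures are nonzero. Read literally, it would make (1.1) false (Appendix C).

### 3.1 The sampler

Let $\nu$ be $k$-homogeneous. We assume $0<k<n$, since otherwise there is only one state.

---

**Algorithm 1** Swap chain [17, Algorithm 2]

**Input:** a set $S$ with $\nu(S)>0$. At each step:

1. Choose $u\in S$ and $v\notin S$ uniformly and independently.
2. Move to $T=(S\setminus\{u\})\cup\{v\}$ with probability $\min\{1,\nu(T)/\nu(S)\}$.

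---

Let $P$ be its transition matrix on the support of $\nu$. The *lazy* chain has matrix $(I+P)/2$. For either chain and $0<\epsilon<1$, the mixing time $\tau_S(\epsilon)$ is the first time at which the law of the chain started at $S$ is within $\epsilon$ of $\nu$ in total variation.

### 3.2 Bounds on mixing time

**Theorem 1** (Swap chain mixing time). *Let $\nu$ be any $k$-homogeneous measure, for example an ESR measure, and let $\nu(S)>0$. If $n\ge3$, Algorithm 1 satisfies*

$$\tau_S(\epsilon)\le\inf_{\mu\in\mathrm{SR}}\ k(n-k)\,r(\mu,\nu)^2\log\frac1{\epsilon\,\nu(S)}. \tag{3.1}$$

*The lazy chain satisfies twice this bound for every $n\ge2$.*

Both bounds imply (1.1). The exception for $n=2$ is necessary: for the uniform measure on $\{1\}$ and $\{2\}$, the non-lazy chain alternates forever.

As in [16, 17], a target of varying size is handled by its symmetric homogenization, defined on the $n$-subsets of $[2n]$ by
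$$\nu_{\rm sh}(T)=\nu(T\cap[n])\binom n{|T\cap[n]|}^{-1}.$$

**Corollary 1** (Non-homogeneous targets). *Let $n\ge2$, let $\nu$ be any measure on $2^{[n]}$, and let $\nu_{\rm sh}(T)>0$. Algorithm 1 applied to $\nu_{\rm sh}$ satisfies*
$$\tau_T(\epsilon)\le\inf_{\mu\in\mathrm{SR}}\ n^2\,r(\mu,\nu)^2\log\frac1{\epsilon\,\nu_{\rm sh}(T)}.$$

Both results are proved in Appendix B.

**Remark 2.** The other sampler in [17] proposes independent draws from $\mu$, and its analysis needs no negative dependence. With $r=r(\mu,\nu)$, it moves from $S$ to $T$ with probability at least $\min\{\mu(T),\nu(T)\mu(S)/\nu(S)\}\ge\nu(T)/r$. Each step is therefore a fresh draw from $\nu$ with probability $1/r$, and the distance after $t$ steps is at most $(1-1/r)^t$. This is Doeblin's classical argument.

## 4 Conclusion and extensions

The mixing bound for ESR measures follows from pairwise negative correlation, the expansion of a square, and the fact that a swap changes two coordinates. Since stability is used only in Lemma 1, the infimum in Theorem 1 may be taken over all balanced measures.

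The argument is specific to the swap energy and to negative correlation. It does not recover the results of [3, 10] on the down-up walk for general log-concave polynomials.

## A From stability to the Poincaré inequality

**Lemma 1.** Every SR measure is balanced.

*Proof.* Consider the pinning event $E=\{S: U\subseteq S,\ S\cap V=\emptyset\}$. A pinned coordinate is constant, so we may assume $i,j\notin U\cup V$. Put $q_{ab}=\mu(x_i=a,\,x_j=b\mid E)$.

Write $g_\mu=A+z_iB$, where $A$ and $B$ are polynomials in the other variables. When those variables lie in the open upper half-plane, we have
$$\operatorname{Im}(A\overline B)\ge0.$$
Indeed, otherwise $B\neq0$, and $z_i=-A\overline B/|B|^2$ would give a zero of $g_\mu$ with $\operatorname{Im}z_i>0$. By continuity, the inequality also holds on the closed half-plane.

Set $z_j=\sqrt{-1}$. Give the variables in $U$ the value $t>0$, those in $V$ the value $0$, and the remaining ones the value $1$. As $t\to\infty$,
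$$\frac{A}{t^{|U|}\mu(E)}\to q_{00}+\sqrt{-1}\,q_{01},\qquad \frac{B}{t^{|U|}\mu(E)}\to q_{10}+\sqrt{-1}\,q_{11}.$$
Hence $0\le q_{01}q_{10}-q_{00}q_{11}=-\operatorname{Cov}(x_i,x_j\mid E)$. $\square$

**Lemma 2.** Identity (2.1) holds under every homogeneous measure.

*Proof.* Let $C_{ij}=\operatorname{Cov}(x_i,x_j)$. Since $\sum_jx_j$ is constant, $\sum_{j\ne i}C_{ij}=-C_{ii}$. Therefore
$$\sum_{i<j}(a_i+a_j)^2C_{ij}=-\sum_ia_i^2C_{ii}+2\sum_{i<j}a_ia_jC_{ij}=\operatorname{Var}\ell-2\sum_ia_i^2C_{ii}.$$
After this substitution, both sides of (2.1) expand to $n\operatorname{Var}f-2\operatorname{Cov}(f,\ell)+\sum_ia_i^2C_{ii}$. $\square$

**Proposition 1.** If $\mu$ is homogeneous and balanced, then $\operatorname{Var}_\mu f\le\mathcal D_\mu(f)$.

*Proof.* We induct on $n$. If $n\le2$, then $\mu$ is either a point mass or has masses $q$ and $1-q$ on $\{1\}$ and $\{2\}$. The claim follows from $q(1-q)\le\min\{q,1-q\}$.

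Let $n\ge3$. Since $x_i$ takes at most two values, we can write $\mathbb E[f\mid x_i]=a_ix_i+c_i$. Then $\operatorname{Var}(f-a_ix_i)=\mathbb E\operatorname{Var}(f\mid x_i)$, so (2.1) and negative correlation give
$$(n-2)\operatorname{Var}f\le\sum_{i=1}^n\sum_{b\in\{0,1\}}\mu(x_i=b)\operatorname{Var}(f\mid x_i=b), \tag{A.1}$$
where terms with $\mu(x_i=b)=0$ are read as zero.

Given $x_i=b$, the measure is homogeneous and balanced on the other $n-1$ elements. Apply the induction hypothesis to it and multiply by $\mu(x_i=b)$:
$$\mu(x_i=b)\operatorname{Var}(f\mid x_i=b)\le\sum_{\substack{S\sim T\\ x_i(S)=x_i(T)=b}}\min\{\mu(S),\mu(T)\}\big(f(S)-f(T)\big)^2.$$
Each pair $S\sim T$ agrees in exactly $n-2$ coordinates. The right side of (A.1) is thus at most $(n-2)\mathcal D_\mu(f)$, and we divide by $n-2$. $\square$

## B From the Poincaré inequality to mixing times

**Theorem 1.** Algorithm 1 satisfies (3.1) for $n\ge3$. The lazy chain satisfies twice that bound for $n\ge2$.

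*Proof.* Fix an SR measure $\mu$ with $r=r(\mu,\nu)<\infty$. It has the same support as $\nu$, so it is homogeneous. By Lemma 1 and Proposition 1,
$$\operatorname{Var}_\nu f\le\mathbb E_\nu(f-\mathbb E_\mu f)^2\le r\operatorname{Var}_\mu f\le r\,\mathcal D_\mu(f)\le r^2\,\mathcal D_\nu(f).$$

Let $d=k(n-k)$. For $S\sim T$ we have $\nu(S)P(S,T)=\min\{\nu(S),\nu(T)\}/d$. Thus $P$ is self-adjoint on $L^2(\nu)$, and $\langle f,(I-P)f\rangle_\nu=\mathcal D_\nu(f)/d$. Its eigenvalues on mean-zero functions therefore lie in $[-1,\,1-1/(dr^2)]$. Those of the lazy chain lie in $[0,\,1-1/(2dr^2)]$.

*Negative eigenvalues.* This paragraph is needed only for the non-lazy chain. Take three mutually adjacent $k$-sets, with $\nu$-masses $w_1\ge w_2\ge w_3\ge0$ and $f$-values $f_1,f_2,f_3$, extending $f$ by zero off the support. Their three edges contribute to $\mathcal D_\nu(f)$ the amount
$$\begin{aligned}(w_2-w_3)(f_1-f_2)^2+w_3\sum_{a<b}(f_a-f_b)^2&\le2(w_2-w_3)(f_1^2+f_2^2)+3w_3\sum_af_a^2\\&\le3\sum_aw_af_a^2.\end{aligned}$$
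An edge $S\sim T$ lies in $n-2$ triangles: $k-1$ whose third set is contained in $S\cup T$, and $n-k-1$ whose third set contains $S\cap T$. Each $k$-set therefore lies in $d(n-2)/2$ triangles. For $n\ge3$, summing over triangles gives $\mathcal D_\nu(f)\le\frac32d\,\mathbb E_\nu f^2$. So every eigenvalue of $P$ is at least $-1/2$. Note also that $d\ge2$ in this case.

*Total variation.* Let $Q=P$ and $\gamma=1/(dr^2)$ for the non-lazy chain. Let $Q=(I+P)/2$ and $\gamma=1/(2dr^2)$ for the lazy chain. In both cases $\gamma\le1/2$, and $Q$ has norm at most $1-\gamma$ on mean-zero functions.

The function $h=\mathbf 1_{\{S\}}/\nu(S)-1$ has mean zero and $L^2(\nu)$ norm at most $\nu(S)^{-1/2}$. By reversibility, $Q^th(T)=Q^t(S,T)/\nu(T)-1$. Cauchy–Schwarz and $\frac12\le1-\gamma$ give
$$\|Q^t(S,\cdot)-\nu\|_{\rm TV}=\tfrac12\,\mathbb E_\nu|Q^th|\le\frac{(1-\gamma)^t}{2\sqrt{\nu(S)}}\le\frac{e^{-\gamma(t+1)}}{\nu(S)}.$$
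This is at most $\epsilon$ for $t=\big\lfloor\gamma^{-1}\log\frac1{\epsilon\nu(S)}\big\rfloor$. Taking the infimum over $\mu$ finishes the proof. $\square$

**Corollary 1.** For $n\ge2$, the swap chain for $\nu_{\rm sh}$ satisfies $\tau_T(\epsilon)\le\inf_{\mu\in\rm SR}n^2r(\mu,\nu)^2\log\frac1{\epsilon\nu_{\rm sh}(T)}$.

*Proof.* For this corollary only, we cite [6, Theorem 4.2]: if $\mu$ is SR, then so is $\mu_{\rm sh}$. The binomial factors cancel in ratios, so $r(\mu_{\rm sh},\nu_{\rm sh})=r(\mu,\nu)$. Apply Theorem 1 to the $n$-subsets of $[2n]$. $\square$

## C Supports in the definition of $r$-closeness

We show that (1.1) fails if ratios are constrained only where both measures are nonzero. Take unit vectors $v_1,\dots,v_4\in\mathbb R^2$ at angles $0,\pi/2,\pi/4,3\pi/4$, and let $\rho(\{i,j\})\propto\det(v_i,v_j)^2$.

By Cauchy–Binet, $g_\rho$ is proportional to $\det\sum_iz_iv_iv_i^\top$. When all $\operatorname{Im}z_i>0$, this matrix has positive definite imaginary part and so is invertible. Hence $\rho$ is SR.

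The ESR measure $\nu\propto\rho^p$ has relative weight $1$ on $\{1,2\}$ and $\{3,4\}$, and $2^{-p}$ on the other pairs. For $S=\{1,2\}$ we have $1/6\le\nu(S)\le1/2$. The point mass at $S$ is SR, and it is within a factor $6$ of $\nu$ on their common support.

The literal reading of (1.1) would therefore bound $\tau_S(1/4)$ independently of $p$. But the chain leaves $S$ with probability $2^{-p}$ per step, so $\tau_S(1/4)\to\infty$ as $p\to\infty$.
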